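# Robust Coverage in the Linear Regime: A Lower Bound and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $k$ sets whose union stays large after an adversary removes $\tau$ of them. It contains both applications of Bogunovic, Mitrović, Scarlett and Cevher (2017), who gave a $0.387$-approximation for sublinear $\tau$ and asked what is possible when $\tau=\alpha k$. Assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\ne\mathrm{RP}$, we show that for every $\alpha$ no polynomial-time algorithm beats the ratio $1-\alpha$, even for dominating set on an explicitly given graph. Together with the known bound, this limits the ratio to $\min\{1-1/e,\,1-\alpha\}$. We then match this limit at both ends: we achieve $1-\alpha-\varepsilon$ for every $\alpha\ge0.95$, and $1-1/e-o(1)$ for $\tau=o(k)$.

## 1 Introduction

In robust submodular maximization, one selects $k$ elements and is paid for those that survive the worst removal of $\tau$ of them. Orlin et al. (2016) obtained the ratio $0.387$ for $\tau=o(\sqrt k)$. The partitioned algorithm PRo of Bogunovic et al. (2017) extends this to nearly linear $\tau$. That paper leaves open the *linear regime* $\tau=\alpha k$.

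Its two applications, influence maximization and exemplar clustering, are coverage problems with explicit input. A value-oracle lower bound would say nothing about them, because an algorithm can read the whole instance. To our knowledge, the best lower bound for these problems has been the $1-1/e$ inherited from maximum coverage, which does not depend on $\tau$.

| Result | Removals | Objective | Ratio |
|---|---|---|---|
| Orlin et al. (2016) | $o(\sqrt k)$ | submodular | $0.387$ |
| PRo (2017) | $o(k/\log^3k)$ | submodular | $0.387$ |
| Previous hardness | any | coverage | at most $1-1/e$ |
| Theorem 4.2 | $\alpha k$, any $\alpha$ | dominating set | at most $1-\alpha$ |
| Theorem 5.3 | $\alpha k$, $\alpha\ge0.95$ | coverage | $1-\alpha-\varepsilon$ |
| Theorem 5.4 | $o(k)$ | coverage | $1-1/e-o(1)$ |

*Table 1: Guarantees and limits for polynomial-time algorithms.*

**Contributions.** Our main result is the lower bound $1-\alpha$. It is stronger than the known bound as soon as $\alpha>1/e$, and it rules out a constant that is independent of $\alpha$. We also show that it is the exact threshold for $\alpha\ge0.95$. In the regime covered by PRo, we show that on its own applications the ratio $0.387$ can be raised to the optimal $1-1/e$.

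The lower bound is conditional. For fixed $0<\alpha<0.95$, we determine the threshold only up to a constant factor.

## 2 Problem Statement

A *coverage function* on a ground set $V$, $|V|=n$, is given by points $u$ with weights $w_u\ge0$ and a set of points $\Gamma(e)$ for each $e\in V$. Its value $f(S)$ is the weight of $\Gamma(S)=\bigcup_{e\in S}\Gamma(e)$. We write $f(B\mid A)=f(A\cup B)-f(A)$. For $1\le\tau<k\le n$, define
$$\mathrm{val}(S)=\min_{Z\subseteq S,\ |Z|\le\tau}f(S\setminus Z),\qquad \mathrm{OPT}=\max_{|S|\le k}\mathrm{val}(S).$$
Throughout, $r=k-\tau$, $K=k/r$, and $O$ is an optimal set of size $k$. Thus every $r$-subset of $O$ has value at least $\mathrm{OPT}$.

Computing $\mathrm{val}(S)$ is itself difficult, but this does not make a good $S$ difficult to find. When $n=k$, for instance, the answer is $V$. A lower bound therefore has to extract information from the returned set without evaluating it.

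**Related work.** The problem is due to Krause et al. (2008), whose bicriteria algorithm takes time exponential in $\tau$. Orlin et al. (2016) achieve $1-1/e-\varepsilon$ for constant $\tau$, and observe that the $1-1/e$ hardness of Feige (1998) carries over. Tzoumas et al. (2017) and Bogunovic et al. (2018) give guarantees in the linear regime. These depend on the curvature and the superadditivity ratio, respectively, and can tend to zero on coverage functions.

The adversary's problem was studied by Svitkina and Fleischer (2011) in the oracle model. Our reduction starts from a theorem of Manurangsi (2018) and uses the intersection graph from his biclique reduction. Its last step follows the pruning arguments for selective and membership-comparable sets (Selman, 1979; Sivakumar, 1999). Dobzinski and Vondrák (2012) earlier used Unique-SAT to prove hardness for explicit submodular functions.

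Our algorithms borrow a separate robust part from Orlin et al. and from PRo. They also use non-oblivious local search (Filmus and Ward, 2012), multiplicative weights, and the concave program of Dughmi et al. (2011).

## 3 Applications

**Robust influence maximization.** In a graph, let $\Gamma(e)$ be the closed neighborhood of the vertex $e$, with unit weights. This is the *robust dominating set* problem of Bogunovic et al. (2017).

**Robust image summarization.** Given a dissimilarity $d$ and a reference element $e_0$, the exemplar objective is
$$\frac1n\sum_{v\in V}\max_{s\in S}\big(d(e_0,v)-d(s,v)\big)^+ .$$
For each $v$, list the distinct positive gains $a_1<a_2<\cdots$ and set $a_0=0$. Create a point of weight $(a_i-a_{i-1})/n$, covered by the exemplars whose gain is at least $a_i$. This represents the objective as a coverage function, so our algorithms apply. With $0/1$ dissimilarities it contains dominating set, so the lower bound applies when $d$ is arbitrary.

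## 4 The Lower Bound

### 4.1 Assumptions

The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010) is the following statement. For every $\eta>0$ there is $\mu>0$ such that it is NP-hard to distinguish regular graphs in which some vertex set of density $\mu$ has edge expansion at most $\eta$ from those in which all such sets have expansion at least $1-\eta$. We use it only through one consequence.

**Theorem 4.1** (Manurangsi, 2018)**.** *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish the following cases for a hypergraph.*

- *YES: the vertices have a bisection in which each side fully contains at least a $1/2-\delta$ fraction of the hyperedges.*
- *NO: every set of at most half the vertices fully contains at most a $\delta$ fraction of the hyperedges.*

### 4.2 Main result: Inapproximability

**Theorem 4.2.** *Assume SSEH, and fix $\alpha\in(0,1)$ and $\varepsilon>0$. Suppose that a randomized polynomial-time algorithm for robust dominating set with $\tau=\lceil\alpha k\rceil$ satisfies*
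$$\mathbb E[\mathrm{val}(S)]\ge(1-\alpha+\varepsilon)\,\mathrm{OPT}$$
*on every instance. Then $\mathrm{NP}=\mathrm{RP}$.*

### 4.3 High-level overview of the analysis

We combine $m$ hypergraphs, exactly one of which is a YES instance. The points have one coordinate per hypergraph. The ground set has $m$ blocks, and block $j$ ignores coordinate $j$.

The block that ignores the YES coordinate sees only NO instances, and it is very robust. All other blocks respect one common hidden partition of the points. By removing an $\alpha$ fraction of their elements, the adversary uncovers an $\alpha$ fraction of the points.

An algorithm that beats $1-\alpha$ must therefore spend a noticeable part of its budget on the special block. This gives a short list containing the YES instance, which suffices to solve Unique-SAT.

## 5 Algorithms and their Guarantees

### 5.1 Subroutines

**Definition 5.1.** A set $S$ is *$\lambda$-spread* if $f(A)\ge\lambda|A|$ for every $A\subseteq S$. Given such a set, an element $e\notin S$ is *addable* if $S+e$ is $\lambda$-spread, and *blocked* otherwise. For each blocked $e$, fix a *shadow* $A_e\subseteq S$ with $f(A_e+e)<\lambda(|A_e|+1)$.

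A $\lambda$-spread set of size $k$ has $\mathrm{val}\ge\lambda r$. Addability and shadows are computed in polynomial time by submodular minimization. For a set $B$ of blocked elements, write $W(B)=\bigcup_{e\in B}A_e$ and $\mathrm{cl}(B)=W(B)\cup B$.

**Lemma 5.2.** *Let $S$ be $\lambda$-spread and let $B$ consist of blocked elements. Then*

*(a) $f(\mathrm{cl}(B))\le\lambda|\mathrm{cl}(B)|$;*

*(b) $f(B\mid S\setminus Z)\le\lambda(|B|+|S\cap Z|)$ for every set $Z$.*

We also use a *stall test*. Start with $B=\emptyset$. While $|W(B)|<0.6k$, add to $B$ a blocked element whose shadow has the most elements outside $W(B)$, provided that this number is at least four. If $|W(B)|$ reaches $0.6k$, we say that $S$ *stalls*, with *witness* $W=W(B)$.

### 5.2 The algorithm

Algorithm 1 receives a guess $v$ of $\mathrm{OPT}$ and scales $f$ so that $v=1$. It uses
$$\lambda=\frac{1-3\varepsilon}{k},\qquad\beta=\frac{11}4,\qquad\gamma=\frac{r}{100k},\qquad\Phi(A)=\sum_uw_u\big(1-2^{-n_u(A)}\big),$$
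where $n_u(A)$ counts the elements of $A$ covering $u$. Except in Step 1, "spread" means $\lambda$-spread.

> **Algorithm 1.**
>
> 1. Grow a $(1/r)$-spread set $S_0$ until it has $r$ elements or is maximal. In the first case, set $S_1=S_0$ and go to Step 3.
> 2. Grow a set $A\subseteq V\setminus S_0$ to $4r$ elements, keeping $S_0\cup A$ spread. While $f(A)<1-\varepsilon$, replace an element of $A$ by an element addable to $S_0\cup A$, so that $\Phi(A)$ increases by more than $\varepsilon/(5r)$. If a required addition or replacement is impossible, return LOW. Otherwise set $S_1=S_0\cup A$.
> 3. Set $x_e=1/n$ for all $e$, and repeat the following *round*.
>    - (a) Set $S=S_1$. While $|S|<k$, the set $S$ does not stall, and its set $C$ of addable elements is nonempty, add $e\in C$ with probability proportional to $x_e$.
>    - (b) Extend $S$ to a spread set $\bar S$ that has $k$ elements or is maximal. If $|\bar S|=k$, return (FULL, $\bar S$).
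>    - (c) Greedily choose a set $N$ of up to $r$ elements of $V\setminus\bar S$ to maximize $f$. If $f(N)\le2\lambda r$, return (CORE, $\bar S$).
>    - (d) If $S$ does not stall, return LOW. Otherwise run the tests below on its witness. If some test fails, use one failed test to update $x$. After more than $640\gamma^{-2}\ln n$ updates, return LOW.

There is one test for each element of the witness $W$ that was sampled in (a). Let $C$ be the set from which it was drawn, and let $P$ consist of the elements of $W$ that were already in $S$. The test is skipped if $f(P)\ge1$. Otherwise define, for $e\in C$,
$$y_e=\frac{r\,f(e\mid P)}{1-f(P)},\qquad \psi_e=\exp\big(\beta(1-y_e)\big)<16 .$$
The test *fails* if the $x$-weighted mean of $\psi$ over $C$ exceeds $1+\gamma$. The update multiplies $x_e$ by $\exp(-\gamma\psi_e/256)$ for $e\in C$, and then rescales these weights to restore their sum.

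### 5.3 Main results: Approximation guarantees

As usual, we suppress the numerical precision needed for exponentials and for concave maximization.

**Theorem 5.3.** *Let $0<\varepsilon\le1/10$, $\tau\ge0.95k$, and $r\ge200\varepsilon^{-1}\ln k$. For coverage functions, there is an algorithm with expected polynomial running time that always returns a set $S$ of size $k$ with*
$$\mathrm{val}(S)\ge(1-4\varepsilon)(1-\tau/k)\,\mathrm{OPT}.$$

**Theorem 5.4.** *For coverage functions and $\tau=o(k)$, there is a polynomial-time algorithm that, with probability $1-o(1)$, returns a feasible set $S$ with $\mathrm{val}(S)\ge(1-1/e-o(1))\,\mathrm{OPT}$.*

Theorem 5.3 also gives the ratio $0.05-\varepsilon$ for every fixed $\alpha<0.95$ and large $k$. To see this, add $20r-k$ elements that cover all points, and solve the instance with budget $20r$ and the same $r$. The optimum does not decrease, and we keep any $k$ original elements of the output.

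Consequently, under the assumptions of Theorem 4.2 and $\mathrm{NP}\neq\mathrm{RP}$, the threshold is $\Theta(1-\alpha)$ for all $\alpha$, and exactly $1-\alpha$ for $\alpha\ge0.95$.

### 5.4 High-level overview of the analysis

Steps 1 and 2 collect almost the whole optimal value using at most $5r$ elements, in such a way that each removal costs at most $1/r$. Step 2 is the only part of Algorithm 1 that uses the coverage structure.

Step 3 enlarges this set while keeping it spread. A stall exhibits a large subset of small value. A union bound shows that this is unlikely unless a test fails, and each failed test moves $x$ toward $O$. The outcome CORE handles the case in which the current set already contains much of $O$.

## 6 Conclusion

Under SSEH, the linear regime costs a factor $1-\alpha$ even on explicit graphs. For coverage objectives and $\alpha\ge0.95$, nothing more is lost. It remains open whether $\min\{1-1/e,1-\alpha\}$ is attainable for the other values of $\alpha$, and whether SSEH can be removed from the lower bound.

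# Supplementary Material

## A Proof of Theorem 4.2

Put $\rho=1-\alpha$. We may assume $\varepsilon\le\alpha$. Fix constants $m$, $q$, $t$ and $\delta$ with
$$m=2\lceil4/\varepsilon\rceil,\qquad q=2^t\ge8/\varepsilon,\qquad 0<mt\delta\le\min\{\varepsilon/64,\ \rho/4\}.$$

### A.1 Technical Lemmas

In this subsection, every vertex is adjacent to itself. A graph is *$\delta$-joined* if any two vertex sets of density greater than $\delta$ contain an adjacent pair, one from each set. In a *product* of graphs, two tuples are adjacent if they are adjacent in every coordinate.

**Lemma A.1.** *The product of a $\delta_1$-joined graph and a $\delta_2$-joined graph is $(\delta_1+\delta_2)$-joined.*

*Proof.* In a set of density greater than $\delta_1+\delta_2$, more than a $\delta_1$ fraction of the first coordinates have a fiber of density greater than $\delta_2$. Given two such sets, choose an adjacent pair of these first coordinates. Then choose an adjacent pair from their fibers. ∎

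**Lemma A.2.** *Assume SSEH. A formula $\varphi$ can be mapped in polynomial time to a graph with the following properties.*

- *If $\varphi$ is unsatisfiable, the graph is $t\delta$-joined.*
- *If $\varphi$ is satisfiable, the graph has $q$ disjoint vertex classes, each of density at least $(1-2t\delta)/q$, with no edges between different classes.*

*Proof.* Apply Theorem 4.1. Form the graph whose vertices are the hyperedges, two being adjacent if they intersect.

In the NO case, two families with no adjacent pair have disjoint unions. One of these unions has at most half the vertices, so its family has density at most $\delta$. Hence the graph is $\delta$-joined.

In the YES case, the bisection gives two classes of density at least $1/2-\delta$ with no edges between them.

Now take the product of $t$ copies of this graph. Lemma A.1 gives the first property. The $2^t$ products of the two classes give the second. ∎

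### A.2 Characterizing the Adversary

Given formulas $\varphi_1,\dots,\varphi_m$, let $G_1,\dots,G_m$ be their graphs. Let $X$ be the product of the v vertex sets $V(G_1),\dots,V(G_m)$, and put $k=|X|$. By duplicating hyperedges we may assume $k\ge2/\rho$, so that $r=k-\lceil\alpha k\rceil\ge\rho k/2$.

The points are the members of $X$. *Block $j$* consists of the $k$ elements $(j,x)$ with $x\in X$, where
$$(j,x)\text{ covers }y\iff x_i\text{ is adjacent to }y_i\text{ in }G_i\text{ for every }i\ne j.$$

To obtain a dominating set instance, make $M=\lceil(m+1)/\delta\rceil$ copies of each point. Join each element to all copies of the points that it covers. For a set $T$ of at most $k$ vertices, let $c(T)$ be the fraction of $X$ covered by the elements in $T$. Besides the copies of these points, $T$ dominates at most $mk+k$ vertices. Therefore
$$c(T)\le\frac{f(T)}{Mk}\le c(T)+\delta.\tag{1}$$

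**Lemma A.3.** *Suppose that $\varphi_{j^*}$ is the only satisfiable formula. Then $\mathrm{OPT}\ge(1-\varepsilon/64)Mk$. Moreover, if $|S|\le k$ and $S$ contains $sk$ elements of block $j^*$, then*
$$\mathrm{val}(S)\le(\rho+s+\varepsilon/4)Mk.$$

*Proof.* For block $j^*$, covering is adjacency in the product of the graphs $G_i$, with $G_{j^*}$ replaced by a complete graph. This product is $mt\delta$-joined by Lemma A.1. Any $r$ elements of the block have density at least $\rho/2>mt\delta$, so the points that they miss have density at most $mt\delta$. With (1), this proves the first claim.

For the second claim, give each element $(j,x)$ with $j\ne j^*$ the class of $x_{j^*}$ in $G_{j^*}$, if it has one. At most $2t\delta mk$ of these elements have no class. Set
$$b=s+2t\delta m,\qquad p=\min\{q,\lceil q(\rho+b)\rceil\}.$$

Suppose that $p<q$. The adversary removes from $S$:

- its elements in block $j^*$;
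- its elements in other blocks that have no class;
- its elements in the $q-p$ classes that are least represented in $S$.

This takes at most $bk+(1-p/q)k\le\alpha k$ removals. No surviving element covers a point whose coordinate $j^*$ lies in one of the removed classes. The remaining set $T$ therefore satisfies
$$c(T)\le1-(q-p)\frac{1-2t\delta}q\le\frac pq+2t\delta.$$
If $p=q$, the same bound holds trivially. By (1),
$$\frac{\mathrm{val}(S)}{Mk}\le\rho+s+\frac1q+2t\delta(m+1)+\delta\le\rho+s+\frac\varepsilon4.\qquad∎$$

### A.3 Completing the Proof of Theorem 4.2

Suppose that exactly one of the $m$ formulas is satisfiable, and run the assumed algorithm on the instance above. Lemma A.3 gives
$$\mathbb E[s]\ge(\rho+\varepsilon)(1-\varepsilon/64)-\rho-\varepsilon/4\ge\varepsilon/2.$$
Repeat the algorithm $L$ times. Keep the indices whose blocks receive, on average, at least $\varepsilon k/4$ elements. At most $4/\varepsilon\le m/2$ indices are kept. By Hoeffding's inequality, $j^*$ is among them with probability at least $1-e^{-\varepsilon^2L/8}$.

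Now let $\varphi$ have $\ell$ variables and a unique satisfying assignment. Maintain a list of at most $m/2$ distinct assignment prefixes of equal length, starting with the empty prefix. At each stage:

1. Extend every prefix by one bit in both ways, and substitute the results into $\varphi$.
2. Pad the list to $m$ formulas with unsatisfiable ones.
3. Prune the list as above, and discard any padding that remains.

As long as the correct prefix is on the list, exactly one of the $m$ formulas is satisfiable. With $L=O(\varepsilon^{-2}\log(2\ell))$, the correct prefix survives all $\ell$ stages with probability at least $2/3$. We then find the assignment by checking the list.

This is a one-sided randomized polynomial-time algorithm for formulas with at most one satisfying assignment. By Valiant and Vazirani (1986), such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. ∎

## B Proof of Lemma 5.2

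For (a), use induction on $|B|$. Let $U=\mathrm{cl}(B)$, and let $e\notin B$ be blocked. Since $U\cap(A_e+e)=U\cap A_e\subseteq S$, submodularity gives
$$f(U\cup(A_e+e))\le f(U)+f(A_e+e)-f(U\cap A_e)\le\lambda\big(|U|+|A_e|+1-|U\cap A_e|\big).$$

For (b), put $W=W(B)$. By submodularity, monotonicity and (a),
$$f(B\mid S\setminus Z)\le f(W\cup B)-f(W\setminus Z)\le\lambda\big(|W|+|B|-|W\setminus Z|\big).\qquad∎$$

## C Proof of Theorem 5.3

The hypotheses imply $K\ge20$, $r\ge100\ln(2k)$, $e^{-r/112}\le\varepsilon/2$, and $k>125/\varepsilon$. Until Section C.3, we use the scaling $v=1$.

### C.1 Technical Lemmas

**Lemma C.1.** *If $\mathrm{OPT}\ge1$, Step 2 does not return LOW. Whenever Step 3 is reached, $S_1$ is spread, $|S_1|\le5r$, and every set $Z$ satisfies*
$$f(S_1\setminus Z)\ge1-\varepsilon-|Z|/r.\tag{2}$$

*Proof.* If $|S_0|=r$, then (2) holds because $S_0$ is $(1/r)$-spread. Otherwise $S_0$ is maximal. Lemma 5.2(b), applied with threshold $1/r$ and $B=A\cap Z$, then gives
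$$f(S_1\setminus Z)\ge f(A)-f(A\cap Z\mid S_0\setminus Z)\ge1-\varepsilon-|Z|/r.$$

Assume $\mathrm{OPT}\ge1$. During Step 2, any $r$ blocked elements have value at most $6\lambda r<1$, by Lemma 5.2(a). Hence fewer than $r$ elements of $O$ are blocked, and $O$ always contains a set $G$ of $4r$ addable elements. In particular, $A$ reaches size $4r$.

Suppose that no improving replacement exists. By submodularity of $\Phi$,
$$\Phi(o\mid A)-\Phi(e\mid A-e)\le\frac{\varepsilon}{5r}\qquad(o\in G,\ e\in A).$$
Sum this over a perfect matching between $G$ and $A$. With $d_u=n_u(G)$ and $n_u=n_u(A)$, we get
$$\sum_uw_u(d_u-2n_u)2^{-n_u}\le\frac{8\varepsilon}5.\tag{3}$$

For $p=2/7$ and all integers $d,j\ge0$, we claim that
$$1-(1-p)^d\le\mathbf 1[j\ge1]+p(d-2j)2^{-j}.\tag{4}$$
This is clear if $j=0$ or $d\ge2j$. Otherwise put $i=2j-d>0$. Since $(1-p)^2\ge1/2$, we have $(1-p)^d\ge2^{-j}(1-p)^{-i}\ge p\,i\,2^{-j}$, which is (4).

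Keep each element of $G$ independently with probability $p$. By a Chernoff bound, at least $r$ elements remain with probability at least $1-e^{-r/112}$. The expected value of the remaining set is therefore at least $1-\varepsilon/2$. By (3) and (4), it is at most $f(A)+16\varepsilon/35$. Thus $f(A)\ge1-\varepsilon$. ∎

Step 2 makes $O(r/\varepsilon)$ replacements, because $\Phi(A)\le f(A)<1$ before each one.

**Lemma C.2.** *Suppose that $\mathrm{OPT}\ge1$ and that a round reaches (d). For every non-stalling set $S$ encountered in (a), its set $C$ of addable elements satisfies $|O\cap C|\ge k-4r$.*

*Proof.* Let $B$ be the set built by the stall test on $S$, so that $|B|\le|W(B)|/4$. Each further blocked element adds at most four elements to $\mathrm{cl}(B)$. By Lemma 5.2(a), any $r$ blocked elements have value at most
$$\lambda(1.25\cdot0.6k+4r)<1.$$
So fewer than $r$ elements of $O$ are blocked. It remains to show that $|O\cap\bar S|<3r$.

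Suppose otherwise. All elements outside $\bar S$ are blocked, and we now take shadows with respect to $\bar S$. Put $\omega(B)=|O\cap\mathrm{cl}(B)|$. If $\omega(B)\ge r$, then $f(\mathrm{cl}(B))\ge1$, and so $|\mathrm{cl}(B)|>k$ by Lemma 5.2(a). Since $|\bar S|<k$, this shows that $\omega(\{e\})<r$ for every $e\notin\bar S$.

Add the elements of $B^*=(O\setminus\bar S)\cup N$ to $B$ one at a time. If $\omega(B)$ ever reaches $r$, then at that moment $\omega(B)<2r$, and
$$|\mathrm{cl}(B)|\le|\bar S\setminus O|+\omega(B)+|N|<(k-3r)+2r+r=k.$$
This is impossible, so $\omega(B^*)<r$. Since $|\bar S|<|O|$, it follows that
$$|W(N)|\le|\bar S\setminus O|+|O\cap W(N)|<|O\setminus\bar S|+|O\cap W(N)|\le\omega(B^*)<r.$$
Lemma 5.2(a) now gives $f(N)\le2\lambda r$. The round would then have returned CORE, a contradiction. ∎

**Lemma C.3.** *Let $(y_e)_{e\in D}$ be nonnegative, with $|D|\ge16r$. If every $r$ of these numbers have mean at least $1$, then the mean of $e^{\beta(1-y_e)}$ over $D$ is at most $1$.*

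*Proof.* Let $1+s$ be the $r$-th smallest number, so that $s\ge0$. By convexity on $[0,1+s]$, the mean of $e^{\beta(1-y)}$ over the $r$ smallest numbers is at most $(se^\beta+e^{-\beta s})/(1+s)$. Each other number contributes at most $e^{-\beta s}$. Since $e^\beta<16$, the overall mean is at most
$$\frac{s}{1+s}+e^{-\beta s}\le1.\qquad∎$$

### C.2 Progress of the Rounds

**Lemma C.4.** *If $\mathrm{OPT}\ge1$, Algorithm 1 does not return LOW.*

*Proof.* By Lemmas C.1 and C.2, we only need to bound the number of updates. Consider a failed test, and put $D=O\cap C$. Lemma C.2 gives $|D|\ge0.8k\ge16r$.

Every $r$-subset $B$ of $O$ satisfies $\sum_{e\in B}f(e\mid P)\ge1-f(P)$. By Lemma C.3, the mean of $\psi$ over $D$ is therefore at most $1$.

Put $\kappa=\gamma/256$. The update replaces $x_e$ by $x_ee^{-\kappa\psi_e}/Y$ on $C$, where $Y$ is the $x$-weighted mean of $e^{-\kappa\psi}$ over $C$. The test failed and $e^{-a}\le1-a+a^2/2$ for $a\ge0$, so
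$$\ln Y\le-\kappa(1+\gamma)+128\kappa^2.$$
Hence $\sum_{e\in O}\ln x_e$ increases by at least
$$|D|(\kappa\gamma-128\kappa^2)\ge k\gamma^2/640.$$
This sum starts at $-k\ln n$ and is never positive. ∎

**Lemma C.5.** *In any round, the probability that $S$ stalls and no test on its witness fails is at most $1/2$.*

*Proof.* Number the elements of $S$ in order of insertion, with $S_1$ first. Fix a set of positions $I\subseteq\{1,\dots,k\}$. At each sampling step in $I$, define $\psi$ by taking $P$ to be the elements in the earlier positions of $I$. Whether this test is skipped, passes or fails is determined before the draw.

Let $M_I$ be the product of $\psi_e/(1+\gamma)$ over the elements $e$ drawn at those steps of $I$ whose test passes. Each factor has conditional mean at most $1$, so $\mathbb E[M_I]\le1$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$M_I<2k\binom{k}{|I|}\quad\text{for every nonempty }I.\tag{5}$$

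Assume (5), and suppose that $S$ stalls with a witness $W$ on which no test fails. Write $|W|=(1-\eta)k$, where $\eta\le0.4$. We first show that
$$1-f(W)\le\min\{0.13,\ \eta+\varepsilon\}.\tag{6}$$

This is trivial if a test was skipped. Otherwise, let $h$ be the binary entropy in nats. The witness contains at least $(1-\eta)k-5r$ sampled elements. Taking logarithms in (5) and summing over these elements gives
$$\frac1r\sum_ey_e\ge K(1-\eta)-5-\frac{kh(\eta)+\ln(2k)+\gamma k}{\beta r}\ge K\Big(1-\eta-\frac{h(\eta)}\beta\Big)-5.01 .$$
Each sampled element multiplies the gap $1-f(P)$ by $1-y_e/r\le e^{-y_e/r}$. By (2), the initial gap is at most $\min\{1,\varepsilon+\eta K\}$. Thus
$$1-f(W)\le\min\{1,\varepsilon+\eta K\}\cdot\exp\Big(5.01-K\Big(1-\eta-\frac{h(\eta)}\beta\Big)\Big).$$

For $\eta\le0.4$ we have $1-\eta-h(\eta)/\beta\ge0.355$, so the exponential is at most $e^{-2.09}<0.13$. For $\eta\le0.13$ we have $1-\eta-h(\eta)/\beta\ge0.72$, so it is at most $1/K$. These two bounds prove (6).

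Now let $W=W(B)$, and let $i\ge4$ be the last increase of $|W(B)|$ in the stall test. The increases are nonincreasing, so $|B|\le|W|/i$. Also $|W|<0.6k+i$. We apply Lemma 5.2(a) in two cases.

- If $i\le k/100$, then $f(W)\le1.25\cdot0.61<0.87$.
- If $i>k/100$, then $|B|\le100$. Hence $1-f(W)\ge\eta+3\varepsilon(1-\eta)-100/k>\eta+\varepsilon$.

Both cases contradict (6). ∎

By Lemma C.5, each round returns or updates with probability at least $1/2$. Algorithm 1 therefore takes $O(K^2\log n)$ rounds in expectation, for every guess.

### C.3 Completing the Proof of Theorem 5.3

Let $\sigma$ be the $(\tau+1)$-st largest singleton value. Choosing the $k$ largest singletons shows that $\mathrm{OPT}\ge\sigma$. Removing the $\tau$ largest singletons from $O$ shows that $\mathrm{OPT}\le r\sigma$. We may therefore assume $\sigma>0$.

Run Algorithm 1 with $v=\sigma,(1+\varepsilon)\sigma,\dots$ until the outcome is not FULL. An outcome FULL implies $\mathrm{OPT}\ge(1-3\varepsilon)vr/k$, so there are $O(\varepsilon^{-1}\log k)$ guesses. Let $v$ be the last guess and put $\lambda=(1-3\varepsilon)v/k$. Let $S^*$ be the set from the preceding guess, if there is one. It has $k$ elements and is $\lambda/(1+\varepsilon)$-spread.

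**Outcome LOW.** By Lemma C.4, $\mathrm{OPT}<v$, so $S^*$ exists. Return it. Then
$$\mathrm{val}(S^*)\ge\frac{\lambda r}{1+\varepsilon}\ge(1-4\varepsilon)\frac rk\,\mathrm{OPT}.$$

**Outcome CORE.** Extend $\bar S$ to a set $S$ of size $k$, using elements of $S^*$ if it exists and arbitrary elements otherwise. Return $S$.

By the $1-1/e$ guarantee of the greedy algorithm (Nemhauser et al., 1978), any set of at most $r$ elements outside $\bar S$ has value at most $3.2\lambda r$. Let $|Z|\le\tau$ and $T=S\setminus Z$. Splitting an $r$-subset of $O\setminus Z$ into its parts inside and outside $\bar S$ gives
$$\mathrm{OPT}\le f(T)+3.2\lambda r.$$

If $v=\sigma$, then $\lambda r\le\mathrm{OPT}/20$. Otherwise $T$ has at least $r/2$ elements in one of the spread sets $\bar S$ and $S^*$, so $\lambda r\le2(1+\varepsilon)f(T)$. In both cases, $f(T)\ge\mathrm{OPT}/9\ge(r/k)\,\mathrm{OPT}$. ∎

## D Proof of Theorem 5.4

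Put $\alpha=\tau/k=o(1)$, $s=\lceil\sqrt{\tau k}\rceil$ and $\theta=\alpha^{1/6}$. If fewer than $s$ elements have positive value, return them all, which is optimal.

**The robust part.** Start with $S_0=\emptyset$ and with $\Lambda$ equal to twice the largest singleton value. Extend $S_0$ to a $(\Lambda/2)$-spread set $S_0^+$ that has $s$ elements or is maximal. If $|S_0^+|<s$, set $S_0=S_0^+$, halve $\Lambda$, and repeat.

This process stops no later than when $\Lambda s$ falls below the smallest positive singleton value, so it takes polynomial time. At the end, $S_0$ is a maximal $\Lambda$-spread set, and $S_0^+\supseteq S_0$ is a $(\Lambda/2)$-spread set of size $s$.

**The remaining part.** For $x\in[0,1]^{V\setminus S_0}$, let $N_u=\sum_{e:\,u\in\Gamma(e)}x_e$. Maximize the concave function $\sum_uw_u(1-e^{-N_u})$ subject to $\sum_ex_e\le(1-\theta)k$. Form $A$ by including each $e$ independently with probability $x_e$, and return $S=S_0^+\cup A$. Since $s=o(\theta k)$ and $\theta\ge k^{-1/6}$, Chebyshev's inequality gives $|S|\le k$ with probability $1-o(1)$.

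We need $A$ to be good whichever part of $S_0$ survives. Properties of this kind were named *addition-robustness* by Dütting et al. (2025), and are studied further by Fu et al. (2026). We claim no novelty for the next lemma.

**Lemma D.1.** *For every set $R$,*
$$\mathbb E[f(R\cup A)]\ge(1-1/e-\theta)\,f\big(R\cup(O\setminus S_0)\big).$$

*Proof.* Put $d_u=n_u(O\setminus S_0)$. First-order optimality of $x$ gives
$$\sum_uw_ue^{-N_u}\big((1-\theta)d_u-N_u\big)\le0.$$
Let $c_u=1$ for $u\in\Gamma(R)$, and $c_u=1-e^{-N_u}$ otherwise. Then $u$ is covered with probability at least $c_u$.

Consider the quantity $c_u+e^{-N_u}((1-\theta)d_u-N_u)$. It is always nonnegative, because $(1+N_u)e^{-N_u}\le1$. If $u\in\Gamma(R)$ or $d_u\ge1$, it is at least
$$1-\theta-N_ue^{-N_u}\ge1-\theta-1/e.$$
Summing with weights $w_u$ proves the lemma. ∎

**Combining the bounds.** Fix $R\subseteq S_0$ with $|S_0\setminus R|\le\tau$. For $B\subseteq V\setminus S_0$, define
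$$g_R(B)=\min_{B'\subseteq B}\big\{f(B'\mid R)+\Lambda|B\setminus B'|\big\}.$$
This convolution is monotone and submodular, with marginals at most $\Lambda$ (Lovász, 1983). By Lemma 5.2(b),
$$f(B\mid R)-\Lambda\tau\le g_R(B)\le f(B\mid R).$$

Let $\mu_R=\mathbb E[g_R(A)]$. For such a function under independent sampling, the lower-tail bound of Chekuri et al. (2010) states that
$$\Pr\big[g_R(A)<\mu_R-\sqrt{2\Lambda\mu_RL}\,\big]\le e^{-L}.$$
Take $L=2\tau\ln(es/\tau)$. There are at most $(es/\tau)^\tau$ choices of $R$. By a union bound and the AM–GM inequality, with probability $1-o(1)$ all of them satisfy
$$g_R(A)\ge(1-\theta)\mu_R-\frac{\Lambda L}{2\theta}.$$

Now let $|Z|\le\tau$ and $R=S_0\setminus Z$. Lemma 5.2(b) gives $f(A\cap Z\mid R)\le\Lambda\tau$. Also, $R\cup(O\setminus S_0)$ contains $O\setminus Z$, so its value is at least $\mathrm{OPT}$. With Lemma D.1, we obtain
$$f(S\setminus Z)\ge f(R\cup A)-\Lambda\tau\ge(1-\theta)(1-1/e-\theta)\,\mathrm{OPT}-\Lambda\tau\Big(2+\frac{\ln(es/\tau)}\theta\Big).$$

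Finally, $S_0^+$ is $(\Lambda/2)$-spread, so $f(S\setminus Z)\ge\Lambda(s-\tau)/2$. For $\alpha\le1/4$, this gives $\Lambda\tau\le4\sqrt\alpha\,f(S\setminus Z)$. The last term above is therefore
$$O\big(\alpha^{1/3}\ln(1/\alpha)\big)\,f(S\setminus Z)=o(1)\,f(S\setminus Z).$$
Rearranging gives $f(S\setminus Z)\ge(1-1/e-o(1))\,\mathrm{OPT}$ for every $Z$ with $|Z|\le\tau$. ∎
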